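\documentclass[12pt]{article}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb R}
\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\di}{\mathrm d}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\scC}{\mathscr C}
\newcommand{\scX}{\mathscr X}
\newcommand{\scZ}{\mathscr Z}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\emin}{\underline{\eta}}
\newcommand{\ltot}{\overline{l}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
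\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sharp Threshold for Efficient Monte Carlo\\ Estimation of Portfolio Credit Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of a large loss in the Normal copula model is a central quantity in credit risk
and a standard test problem for rare-event simulation. However, the known efficiency guarantees
keep the number of risk factors fixed. In this paper, we determine when this probability can be
estimated in time polynomial in both the number of obligors and the number of factors. Suppose
that the correlations are nonnegative, that each obligor defaults with probability at least
$\Phi(-\tau)$ when the factors are zero, and that the loading matrix has squared norm at most
$\lambda$. If $\tau^2\le 4(1+1/\lambda)$, a splitting algorithm gives a fully polynomial
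randomized approximation scheme for the tail probability and the conditional value at risk,
however rare the loss. If $\tau^2>4(1+1/\lambda)$, no such scheme exists unless
$\mathrm{NP}=\mathrm{RP}$. In particular, for loading matrices of unrestricted norm the problem
passes from tractable to intractable at the default probability $\Phi(-2)\approx 2.275\%$. The
algorithm rests on a sharp, dimension-free Poincar\'e inequality for the tilted distribution of
the factors, which need not be log-concave. We also show that the $t$ copula model has no such
threshold.
\end{abstract}

\section{Introduction}
We study the estimation of tail probabilities and conditional expectations of the form
\begin{equation}\label{eq.targets}
 \ell=\Pm(L\ge v)\quad\text{and}\quad c=\Em[L\mid L\ge v],\qquad L=\sum_{i=1}^k l_i\,X_i,
\end{equation}
where $l_i$ is the exposure to the $i$th of $k$ obligors and $X_i$ is the indicator of its
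default. The quantity $c$ is the conditional value at risk (CVaR). In the Normal copula model
\citep{Li}, an obligor defaults when a latent normal variable exceeds a threshold, and the latent
variables are correlated through $d$ common factors.

Crude Monte Carlo needs about $1/\ell$ samples, and much work has gone into doing better.
Glasserman and Li \citep{GL} combine an exponential tilt of the loss with a shift of the factors,
and prove asymptotic optimality for homogeneous one-factor portfolios. Glasserman, Kang and
Shahabuddin \citep{GKS} obtain such a guarantee for any fixed number of factors and obligor types,
using a mixture of shifts whose size can grow exponentially. Other methods include multiparameter
tilting \citep{FW}, analytic approximations followed by integration over the factors \citep{MNV},
and estimators designed for the $t$ copula \citep{BJZ,CK}. To our knowledge, none of them is known
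to reach a prescribed relative error in time polynomial in $k$ and $d$.

Guarantees of this kind are available for independent defaults, where the problem is one of
counting knapsack solutions \citep{MS,GKM}. Vaisman, Salomone and Kroese \citep{VSK} showed that
their stratified version of Generalized Splitting \citep{BK} is a fully polynomial randomized
approximation scheme (FPRAS) for independent fair components with comparable weights. They then
applied it successfully, but without a guarantee, to a Normal copula model with $21$ factors. This
raises the question of how much dependence an FPRAS can tolerate.

In this paper, we answer the question for nonnegatively correlated obligors. Let $\phi$ and $\Phi$
be the standard normal pdf and cdf. Let $\Phi(-\tau)$ be a lower bound on the default
probabilities when the factors are zero, and let $\lambda$ bound the squared norm of the loading
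matrix. We prove that the complexity of \eqref{eq.targets} is decided by the index
\begin{equation}\label{eq.sigma}
 \sigma=\frac{\tau^2}{4}\cdot\frac{\lambda}{1+\lambda}.
\end{equation}
For $\sigma\le1$, splitting gives an FPRAS for both $\ell$ and $c$. For $\sigma>1$, it is NP-hard
to approximate $\ell$ even within a nearly exponential factor. The positive result is not confined
to weak dependence: when $\tau\le2$, it allows any number of strong factors that overlap in any
pattern.

The constant $2$ has a simple informal explanation. Shifting the latent variables of a large
sector by $u\ge0$ has a log-probability cost proportional to $u^2$, and makes a fraction
$\Phi(u-\tau)$ of the sector default. This fraction is a concave function of the cost exactly when
$u(\tau-u)\le1$ for all $u$, that is, when $\tau\le2$. For larger $\tau$, it can be cheaper to
concentrate the shock on some of the sectors, and choosing them is a combinatorial problem.

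The closest results of this type concern the Ising model, where a spectral condition implies rapid
mixing \citep{BB,EKZ} and is computationally sharp \citep{GKK}. The mixing proofs use a bound on
the variance of a spin under every external field. The tilted latent variables of the copula model
satisfy no such bound uniformly in the tilt. Instead, we complete a square in Bochner's formula
with a multiplier that exploits the signs of the correlations. The general idea of modifying this
formula to go beyond log-concavity appears, for example, in \citep{ABJ}. Our hardness proof
follows the pattern of \citep{GKK,CDKP}, in which two-phase gadgets encode a cut problem. An
earlier link between credit derivatives and hard graph problems, based on a planted dense subgraph
assumption, is given in \citep{ABBG}.

The paper proceeds as follows. Section~\ref{sec.alg} describes the model and the algorithm, and
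states the Poincar\'e inequality. Section~\ref{sec.complexity} states the complexity threshold. We
prove its positive half in Section~\ref{sec.fpras}, where we also treat the $t$ copula, and its
negative half in Section~\ref{sec.hard}. Section~\ref{sec.discussion} discusses what remains open.
The technical proofs are collected in the appendix.

\section{Splitting algorithm}\label{sec.alg}

\subsection{Normal copula framework}
Let $\bZ\in\R^d$ and $\bxi\in\R^k$ be independent standard normal vectors, and let $A$ be a
$k\times d$ loading matrix with rows $\ba_1^\top,\ldots,\ba_k^\top$. The latent variables and the
defaults are
\begin{equation}\label{eq.model}
 \bY=A\bZ+\bxi,\qquad X_i=\Ind\{Y_i>\tau_i\},\quad i=1,\ldots,k.
\end{equation}
This is the model of \citep{GL}, with each latent variable scaled so that its idiosyncratic part
has variance one. Thus $\Phi(-\tau_i)=\Pm(X_i=1\mid\bZ=\mathbf 0)$ is the median of the
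conditional default probability. The exposures $l_i$ are positive integers with sum $\ltot$, and
$v\in\{0,\ldots,\ltot\}$.

\begin{definition}\label{def.class}
For $\tau>0$ and $0<\lambda\le\infty$, the class $\scC(\tau,\lambda)$ consists of all portfolios,
with any $k$ and $d$, that satisfy
\[
 \ba_i^\top\ba_j\ge0\ \text{ for all } i,j,\qquad \tau_i\le\tau\ \text{ for all } i,\qquad
 \|A\|^2\le\lambda,
\]
where $\|A\|$ is the operator norm. Its index $\sigma$ is given by \eqref{eq.sigma}, with
$\sigma=\tau^2/4$ when $\lambda=\infty$.
\end{definition}

The first condition holds under the customary assumption that the loadings are nonnegative.
Throughout, we write
\[
 p=\Phi(-\tau),\qquad H=\lceil k\ln(1/p)\rceil,\qquad \Lambda=\max_i\{1,\|\ba_i\|,|\tau_i|\}.
\]
Pitt's theorem \citep{Pitt} states that a normal vector with nonnegative covariances is
\emph{associated}: any two bounded increasing functions of it have nonnegative covariance. This
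applies to $\bY$. Since $\Pm(X_i=1)\ge p$, we obtain
\begin{equation}\label{eq.assoc}
 \Pm(X_1=\cdots=X_k=1)\ge\e^{-H}\quad\text{and}\quad c\ge p\,\ltot .
\end{equation}

\subsection{The splitting set-up}
Let $B=\ltot-L$ be the surviving exposure and put $b=\ltot-v$, so that $\ell=\Pm(B\le b)$. We add
an independent $\mathsf{Exp}(1)$ variable $E$ to the state and use the performance function
$S=E/B$, with $S=\infty$ when $B=0$. By \eqref{eq.assoc}, for every $\theta\ge0$,
\[
 M(\theta)\stackrel{\mathrm{def}}{=}\Pm(S>\theta)=\Em\left[\e^{-\theta B}\right]\ge\e^{-H}.
\]
Define the levels $\gamma_0=0$, $\gamma_1=1/\ltot$ and $\gamma_{t+1}=(1+1/H)\gamma_t$, stopping at
the first $n$ with $\gamma_n\ge H+1$. Then $n=\mathcal O(H\ln(2H\ltot))$. The level sets and the
target sets are
\[
 \scX_t=\{S>\gamma_t\}\quad\text{and}\quad\scZ_t=\{L\ge v,\ E>\gamma_tb\}\subseteq\scX_t,
 \qquad t=0,\ldots,n.
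\]
Let $r_t=\Pm(\scX_t\mid\scX_{t-1})$ and $\alpha_t=\Pm(\scZ_t\mid\scX_t)$. We have
$\gamma_1B\le1$, and Jensen's inequality gives $M((1+1/H)\theta)\ge M(\theta)^{1+1/H}$. Therefore
\begin{equation}\label{eq.rt}
 r_t\ge\e^{-1},\qquad t=1,\ldots,n.
\end{equation}
As $E$ is independent of $(\bZ,\bxi)$, conditioning $(\bZ,\bxi)$ on $\scZ_t$ is the same as
conditioning it on $L\ge v$. Hence, for every $t$,
\begin{equation}\label{eq.product}
 \ell=\e^{\gamma_tb}\,\alpha_t\prod_{j=1}^tr_j\quad\text{and}\quad c=\Em[L\mid\scZ_t].
\end{equation}
Algorithm~\ref{alg.main} estimates these expressions. As in the independent variant of
\citep{VSK}, it uses independent samples at each level.

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A portfolio, a loss level $v$, and a sample size $N$.}
\Output{Estimators $\widehat\ell$ and $\widehat c$ of \eqref{eq.targets}.}
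\For{$t=0$ \KwTo $n$}{
 Draw a multi-set $\mathcal X_t$ of $N$ independent states, each approximately distributed as
 $\Pm(\cdot\mid\scX_t)$, using Lemma~\ref{lem.sampler}.\;
 Set $\mathcal Z_t\leftarrow\mathcal X_t\cap\scZ_t$ and
 $\widehat\alpha_t\leftarrow|\mathcal Z_t|/N$.\;
 \lIf{$t<n$}{set $\widehat R_{t+1}\leftarrow|\mathcal X_t\cap\scX_{t+1}|/N$.}
}
Choose a level $t^*$ that maximizes $\widehat\alpha_t$.\;
\KwRet $\widehat\ell=\e^{\gamma_{t^*}b}\,\widehat\alpha_{t^*}\prod_{j=1}^{t^*}\widehat R_j$, and
the average $\widehat c$ of $L$ over $\mathcal Z_{t^*}$.
\caption{Splitting for the Normal copula model}\label{alg.main}
\end{algorithm}

The main task is to sample from $\Pm_\theta=\Pm(\cdot\mid S>\theta)$. Under $\Pm_\theta$, the
factors have the pdf
\begin{equation}\label{eq.nu}
 \nu(\bz)\propto\exp\Big(-\frac{\|\bz\|^2}{2}+\sum_{i=1}^k\psi_i(\ba_i^\top\bz)\Big),\qquad
 \psi_i(u)=\ln\big(\eta_i+(1-\eta_i)\Phi(u-\tau_i)\big),
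\end{equation}
with $\eta_i=\e^{-\theta l_i}$. Given $\bZ$, the defaults are independent, with probabilities
\begin{equation}\label{eq.q}
 q_i=\frac{\Phi(s_i)}{\Phi(s_i)+\eta_i\Phi(-s_i)},\qquad s_i=\ba_i^\top\bZ-\tau_i .
\end{equation}
Given $\bZ$ and the defaults, the $\xi_i$ are independent truncated normal variables and
$E-\theta B$ is $\mathsf{Exp}(1)$. Only $\nu$ is therefore difficult to sample. It need not be
log-concave: $\psi_i''(0)$ can be as large as $\tau^2/4$, so the Hessian of $\ln\nu$ can have an
eigenvalue $\lambda\tau^2/4-1$. Nevertheless, the following holds.

\begin{theorem}[Poincar\'e inequality]\label{thm.gap}
Consider a portfolio in $\scC(\tau,\lambda)$ with $\sigma<1$, and any
$\eta_1,\ldots,\eta_k\in(0,1]$. Then every smooth $f\in L^2(\nu)$ satisfies
\[
 \Var_\nu(f)\le\frac{1}{1-\sigma}\,\Em_\nu\|\nabla f\|^2 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app}. \end{proof}

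The constant does not depend on $k$, $d$, the exposures or the level. It is also the best possible
(Remark~\ref{rem.sharp}).

\section{Complexity}\label{sec.complexity}
We use the notion of efficiency that is standard in approximate counting. The \emph{size} of a
portfolio is $k+d+\Lambda+\ln\ltot$, so the exposures may differ by exponential factors.

\begin{definition}[\citep{MU}]
An estimator $\widehat z$ is an $(\varepsilon,\delta)$-approximation to $z$ if
$\Pm(|\widehat z-z|\le\varepsilon z)\ge1-\delta$. An FPRAS computes such an estimator, for any
$\varepsilon,\delta\in(0,1)$, in time polynomial in the size, $\varepsilon^{-1}$ and
$\ln(\delta^{-1})$.
\end{definition}

In the upper bounds we charge unit cost for arithmetic, for evaluating standard functions such as
$\Phi$, and for drawing from standard univariate distributions. The lower bounds concern ordinary
randomized algorithms and use rational inputs of polynomial length. Our main result is the
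following.

\begin{theorem}[Complexity threshold]\label{thm.main}
Fix $\tau>0$ and $0<\lambda\le\infty$.
\begin{enumerate}
\item If $\sigma\le1$, there is an FPRAS for both $\ell$ and $c$ on $\scC(\tau,\lambda)$.
\item If $\sigma>1$, there is no FPRAS for either $\ell$ or $c$ on $\scC(\tau,\lambda)$, unless
$\mathrm{NP}=\mathrm{RP}$. Moreover, for every fixed $\kappa<1$, it is NP-hard to approximate
$\ell$ within a factor $\exp(k^\kappa)$. These statements hold even for portfolios with unit
exposures and a common threshold, in which every obligor has the same positive loading on one
industry factor and one region factor.
\end{enumerate}
\end{theorem}

Taking $\lambda=\infty$ gives the threshold $\Phi(-2)\approx2.275\%$ for the median default
probabilities. For $\tau>2$, the theorem places the threshold at $\lambda=4/(\tau^2-4)$.

\begin{remark}[General correlation matrices]
No factor structure has to be given in advance. Suppose that the latent correlation matrix has
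nonnegative entries and extreme eigenvalues $0<\lambda_{\min}<\lambda_{\max}$, and that all
unconditional default probabilities are at least $\Phi(-x)$, where $x>0$. Dividing the latent
vector by $\sqrt{\lambda_{\min}}$ puts it in the form \eqref{eq.model}, and the condition
$\sigma\le1$ becomes
\[
 x^2\left(\frac1{\lambda_{\min}}-\frac1{\lambda_{\max}}\right)\le4 .
\]
\end{remark}

The sign condition in Definition~\ref{def.class} cannot be dropped.

\begin{proposition}\label{prop.negative}
Fix any $\lambda>0$. If negative correlations are allowed, there is no FPRAS for $\ell$ on the
portfolios with $\|A\|^2\le\lambda$ and all default probabilities equal to $1/2$, unless
$\mathrm{NP}=\mathrm{RP}$.
\end{proposition}
\begin{proof} See Appendix~\ref{app}. \end{proof}

\section{FPRAS for the copula models}\label{sec.fpras}

\subsection{Normal copula}
The first half of Theorem~\ref{thm.main} relies on three lemmas about portfolios in
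$\scC(\tau,\lambda)$, all proved in Appendix~\ref{app}. The first turns Theorem~\ref{thm.gap} into
a sampler.

\begin{lemma}\label{lem.sampler}
Let $\sigma<1$, $\theta\ge0$ and $\zeta\in(0,1)$. A state whose distribution is within total
variation distance $\zeta$ of $\Pm_\theta$ can be drawn in time polynomial in the size, $H$,
$(1-\sigma)^{-1}$ and $\ln(1/\zeta)$.
\end{lemma}

The second shows that at some level the target set is no longer rare. Since
$\alpha_t=\ell/\Em[\e^{\gamma_t(L-v)}]$, it says that the Chernoff bound on $\ell$ is correct up
to a polynomial factor.

\begin{lemma}\label{lem.chernoff}
There is an absolute constant $c_0>0$ such that, if $\sigma<1$, then
\[
 \max_{0\le t\le n}\alpha_t\ \ge\ \amin\stackrel{\mathrm{def}}{=}
 c_0\,p\left(\frac{1-\sigma}{k^2\Lambda^4H}\right)^4 .
\]
\end{lemma}

The third controls the effect of moving the default thresholds.

\begin{lemma}\label{lem.shift}
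Lowering every $\tau_i$ by $\zeta>0$ multiplies the probability of any nonempty increasing event
in $X_1,\ldots,X_k$ by a factor between $1$ and $\exp(\zeta\sqrt{2kH})$.
\end{lemma}

We treat the cases $\sigma<1$ and $\sigma=1$ in turn.

\begin{proof}[Proof of Theorem~\ref{thm.main}: FPRAS for $\sigma<1$]
Run Algorithm~\ref{alg.main} with
\[
 N=\left\lceil\zeta^{-2}\ln\frac{12(n+1)}{\delta}\right\rceil,\qquad
 \zeta=\frac{\varepsilon}{40}\min\left\{\frac1n,\ p\,\amin\right\},
\]
and with total variation error $\delta/(2N(n+1))$ per sample. The samples can be coupled with
exact ones so that they all agree with probability at least $1-\delta/2$. It thus suffices to
analyze exact samples.

Let $\widehat\beta_t$ be the average of $(L/\ltot)\Ind_{\scZ_t}$ over $\mathcal X_t$. By
\eqref{eq.product} and \eqref{eq.assoc}, its mean is $\alpha_tc/\ltot\ge p\,\alpha_t$. Each of
$\widehat R_t$, $\widehat\alpha_t$ and $\widehat\beta_t$ is an average of $N$ independent
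variables in $[0,1]$. By Hoeffding's inequality and the union bound, all of them are within
$\zeta$ of their means with probability at least $1-\delta/2$.

On this event, Lemma~\ref{lem.chernoff} gives $\alpha_{t^*}\ge\amin-2\zeta\ge\amin/2$. Hence
$\widehat\alpha_{t^*}$ and $\widehat\beta_{t^*}$ have relative errors at most $\varepsilon/20$. By
\eqref{eq.rt}, each $\widehat R_t$ has relative error at most $\varepsilon/(10n)$. It follows from
\eqref{eq.product} that $\widehat\ell$ and
$\widehat c=\ltot\,\widehat\beta_{t^*}/\widehat\alpha_{t^*}$ have relative errors at most
$\varepsilon$. By Lemma~\ref{lem.sampler}, the running time is polynomial in the size, $p^{-1}$,
$(1-\sigma)^{-1}$, $\varepsilon^{-1}$ and $\ln(\delta^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}: FPRAS for $\sigma=1$]
Lower every threshold by $\zeta=\min\{\tau/2,\ \varepsilon/(10\sqrt{2kH})\}$. The new portfolio
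belongs to $\scC(\tau-\zeta,\lambda)$, whose index is at most $1-\zeta/\tau$. By
Lemma~\ref{lem.shift}, both $\ell$ and $c\,\ell=\sum_il_i\,\Pm(X_i=1,L\ge v)$ change by a factor in
$[1,\e^{\varepsilon/10}]$. Apply the previous case with accuracy $\varepsilon/2$. The running time
is polynomial because $\tau/\zeta$ is.
\end{proof}

By drawing further states at level $t^*$ and keeping those in $\scZ_{t^*}$, we can also sample
$(\bZ,\bxi)$ conditionally on $L\ge v$ in polynomial time, up to any inverse polynomial error in
total variation.

\subsection{Student's $t$ copula}
In the $t$ copula model, $X_i=\Ind\{Y_i>\tau_iW\}$, where $W>0$ is independent of $\bY$ and $W^2$
is a chi-squared variable divided by its number of degrees of freedom. Stratifying on $W$ removes
the threshold.

\begin{proposition}\label{prop.t}
Fix the number of degrees of freedom. In the $t$ copula model there is an FPRAS for both $\ell$
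and $c$ on all portfolios with $\ba_i^\top\ba_j\ge0$ and $\tau_i\ge0$ for all $i,j$.
\end{proposition}
\begin{proof}
Let $L_w$ be the loss when $W=w$. Let $\Upsilon_w$ be either $\Ind\{L_w\ge v\}$ or
$(L_w/\ltot)\Ind\{L_w\ge v\}$, and put $G(w)=\Em[\Upsilon_w]$. It suffices to approximate
$J=\int G\,\di F$, where $F$ is the cdf of $W$. Both $L_w$ and $G(w)$ are nonincreasing in $w$.
For $w\le w_0=1/\Lambda$ the conditional model lies in $\scC(1,\infty)$, so
Theorem~\ref{thm.main} approximates $G(w)$. Let $p$ and $H$ refer to this class. The probability
$F(w_0)$ is at least an inverse polynomial in $\Lambda$, and
\[
 J\ge F(w_0)G(w_0)\ge F(w_0)\max\left\{\e^{-H},\ p\,\Pm(L_{w_0}\ge v)\right\}.
\]

Define strata by $F(w_j)=(1+\varepsilon)^{-j}F(w_0)$, and let $j_1$ be the first index with
$F(w_{j_1})\le\varepsilon\e^{-H}F(w_0)$. The stratum $(w_{j+1},w_j]$ has probability
$\varepsilon F(w_{j+1})$. By monotonicity, the sum
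$J_0=\sum_{j=0}^{j_1}\varepsilon F(w_{j+1})G(w_j)$ satisfies
\[
 J_0\le\int_0^{w_0}G\,\di F\le(1+\varepsilon)J_0+F(w_{j_1})\le(1+\varepsilon)J_0+\varepsilon J,
\]
and it has polynomially many terms. The rest of $J$ equals
\[
 \Pm(L_{w_0}\ge v)\ \Em\big[\Upsilon_W\Ind\{W>w_0\}\ \big|\ L_{w_0}\ge v\big].
\]
We approximate the first factor by Theorem~\ref{thm.main}. We estimate the second, by conditional
sampling, to within an additive error $\varepsilon pF(w_0)$. The total error is
$\mathcal O(\varepsilon J)$.
\end{proof}

\section{Hardness for the industry--region model}\label{sec.hard}
Suppose now that $\sigma>1$.\ After decreasing $\tau$ and $\lambda$ while keeping $\sigma>1$, we
may assume that $\tau$ and $\sqrt{\lambda/2}$ are rational. For $\theta>0$, define
\[
 \psi(u)=\ln\big(1+(\e^\theta-1)\Phi(u-\tau)\big),\quad \Psi(u)=\psi(u)-\frac{u^2}{2\lambda},
 \quad q(u)=\e^{\theta-\psi(u)}\Phi(u-\tau).
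\]
Here $\Psi$ is the tilted log-density, per obligor, of the shock $u$ to a single large sector, and
$q$ is the tilted default probability. The next lemma shows that such a sector can have two
phases.

\begin{lemma}\label{lem.phases}
If $\sigma>1$, there is a $\theta>0$ for which $\Psi$ has exactly two global maximizers
$u_0<u_1$, and $\Psi''<0$ at both.
\end{lemma}
\begin{proof} See Appendix~\ref{app}. \end{proof}

Fix this $\theta$. Write $\Psi^*=\max\Psi$ and $q_j=q(u_j)$, so that $q_0<q_1$, and define
\[
 \pi(x,x')=\Psi^*-\Psi\left(\frac{x+x'}{2}\right)+\frac{(x-x')^2}{8\lambda},\qquad
 \pi_0=\pi(u_0,u_1)>0.
\]
The function $\pi$ is smooth, symmetric and nonnegative. It vanishes only at $(u_0,u_0)$ and
$(u_1,u_1)$, where its Hessian is positive definite, and it grows quadratically. Hence it is at
least a constant times the squared distance to the nearer of these two points.

The triple $(\theta,u_0,u_1)$ solves $\Psi'(u_0)=\Psi'(u_1)=\Psi(u_1)-\Psi(u_0)=0$. The Jacobian
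determinant of this system is $\pm\Psi''(u_0)\Psi''(u_1)(q_1-q_0)\ne0$. Newton's method therefore
computes all the above constants to polynomially many digits in polynomial time. In the rest of
this section, positive constants $c_1,c_2,\ldots$ and implied constants depend only on $\tau$ and
$\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm.main}: hardness of $\ell$]
Given a $3$-regular graph on an even number $m$ of vertices and an integer $K\le3m/2$, it is
NP-complete to decide whether some set $V$ of $m/2$ vertices has $\mathrm{cut}(V)\le K$
\citep{BCLS}. Here $\mathrm{cut}(V)$ is the number of edges leaving $V$. We may assume that $m$ is
large.

\smallskip
\emph{The portfolio.} Let $\rho=m^{-4}$, and let $Q\ge m^6$ be a fixed even power of $m$. Set
$w_{rs}=\rho$ if $rs$ is an edge, $w_{rr}=1-3\rho$, and $w_{rs}=0$ otherwise. The matrix
$(w_{rs})$ is symmetric and doubly stochastic. We take $m$ industry factors $Z_r$ and $m$ region
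factors $Z'_s$. The cell $(r,s)$ contains $Qw_{rs}$ obligors, each with exposure $1$, threshold
$\tau$, and loading $a=\sqrt{\lambda/(2Q)}$ on both $Z_r$ and $Z'_s$. Thus $k=mQ$. The matrix
$A^\top A$ is nonnegative with all row sums equal to $2a^2Q$, so $\|A\|^2=\lambda$. Let $v$ be an
integer within $1$ of $k(q_0+q_1)/2$.

Put $x_r=2aZ_r$ and $x'_s=2aZ'_s$, collect these variables in $\bx\in\R^{2m}$, and let
$u_{rs}=(x_r+x'_s)/2$. By double stochasticity, the pdf of $\bx$ is
\[
 \left(\frac{Q}{4\pi\lambda}\right)^m
 \exp\Big(-Q\sum_{r,s}w_{rs}\Big[\frac{u_{rs}^2}{2\lambda}+\frac{(x_r-x'_s)^2}{8\lambda}\Big]\Big).
\]
Let $\widetilde\Pm_\bx$ be the law under which the obligors default independently, with
probability $q(u_{rs})$ in cell $(r,s)$. The conditional law of the defaults given $\bx$ has
density $\exp(Q\sum_{r,s}w_{rs}\psi(u_{rs})-\theta L)$ with respect to $\widetilde\Pm_\bx$.
Consequently,
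\begin{equation}\label{eq.laplace}
 \ell=\left(\frac{Q}{4\pi\lambda}\right)^m\e^{k\Psi^*-\theta v}\,I,\qquad
 I=\int\e^{-Q\Pi(\bx)}\,\widetilde\Em_\bx\left[\e^{-\theta(L-v)}\Ind\{L\ge v\}\right]\di\bx,
\end{equation}
where $\Pi(\bx)=\sum_{r,s}w_{rs}\pi(x_r,x'_s)$.

For a vertex set $V$, let $\bx^V$ have $x_r=x'_r=u_1$ if $r\in V$, and $x_r=x'_r=u_0$ otherwise.
With $\Gamma=2Q\rho\pi_0$, we have $Q\Pi(\bx^V)=\Gamma\,\mathrm{cut}(V)$. If every coordinate of
$\bx-\bx^V$ is at most $\Delta\le1$ in absolute value, then
\begin{equation}\label{eq.mean}
 \widetilde\Em_\bx[L]-v=Q\,(|V|-m/2)(q_1-q_0)+\mathcal O\big(Qm(\Delta+\rho)\big).
\end{equation}

\smallskip
\emph{Some bisection $V$ has $\mathrm{cut}(V)\le K$.} Restrict the integral to the cube of side
$1/Q$ centered at $\bx^V$. There, $Q\Pi\le\Gamma K+\mathcal O(m)$. By \eqref{eq.mean}, we can
choose default counts for the cells that sum to $v$, with each off-diagonal count within $1$ of
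its mean and each diagonal count within $\mathcal O(Q\rho)$ of its mean. A $\mathsf{Bin}(N,q)$
variable takes the value $j\in\{0,\ldots,N\}$ with probability at least
\[
 \frac{1}{N+1}\exp\left(-\frac{(j-Nq)^2}{Nq(1-q)}\right).
\]
This follows from the usual entropy bound, since relative entropy is at most the chi-squared
divergence. Multiplying over the $4m$ nonempty cells gives
$\ln\widetilde\Pm_\bx(L=v)\ge-\mathcal O(mQ\rho^2+m\ln Q)$. The cube has volume $Q^{-2m}$, and
$mQ\rho^2+m\ln Q=o(\Gamma)$. Therefore
\begin{equation}\label{eq.yes}
 \ln I\ge-\Gamma(K+1/4).
\end{equation}

\smallskip
\emph{Every bisection has $\mathrm{cut}(V)\ge K+1$.} Assign each $\bx$ to a nearest point $\bx^V$,
and put $\Delta=\|\bx-\bx^V\|$. Let $c_1$ be sufficiently small. For a fixed $V$, we distinguish
three cases.
\begin{enumerate}
\item Suppose $\Delta>c_1/m$. The diagonal cells give $\Pi(\bx)\ge c_2\Delta^2$. These points
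contribute to $I$ at most
$\e^{-c_2c_1^2Q/(2m^2)}\int\e^{-c_2Q\|\by\|^2/2}\,\di\by\le\e^{-c_3Q/m^2}$.
\item Suppose $\Delta\le c_1/m$ and $|V|=m/2$. The off-diagonal cells give
\[
 Q\Pi(\bx)\ge\Gamma\,\mathrm{cut}(V)-\mathcal O(Q\rho m\Delta)\ge\Gamma(K+3/4).
\]
The region has volume at most $1$, so it contributes at most $\e^{-\Gamma(K+3/4)}$.
\item Suppose $\Delta\le c_1/m$ and $|V|\ne m/2$. By \eqref{eq.mean}, the mean of $L$ is at
distance at least $Q(q_1-q_0)/2$ from $v$. By Hoeffding's inequality, $|L-v|\ge Q(q_1-q_0)/4$
except with probability $2\e^{-c_4Q/m}$. The random variable in \eqref{eq.laplace} is at most
$\e^{-\theta|L-v|}$, so the region contributes at most $3\e^{-c_4Q/m}$.
\end{enumerate}
There are $2^m$ sets $V$. Since $m=o(\Gamma)$ and $\Gamma(K+1)=\mathcal O(Q/m^3)$, we conclude that
\begin{equation}\label{eq.no}
 \ln I\le-\Gamma(K+1/2).
\end{equation}

The bounds \eqref{eq.yes} and \eqref{eq.no} differ by $\Gamma/4=\pi_0k/(2m^5)$. This exceeds
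$3k^\kappa$ when $Q$ is a high enough power of $m$. The prefactor in \eqref{eq.laplace} can be
computed to within a constant factor, so an approximation of $\ell$ within $\exp(k^\kappa)$
decides the bisection problem. A randomized approximation would give
$\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}: hardness of $c$]
For the same portfolio, let $\ell_j=\Pm(L\ge j)$ and $e_j=\Em[L\mid L\ge j]-j$. Since
$e_j\ell_j=\sum_{i>j}\ell_i$, we have
\begin{equation}\label{eq.excess}
 \frac{\ell_{j+1}}{\ell_j}=\frac{e_j}{1+e_{j+1}},\qquad 0\le j<k.
\end{equation}
For $j<k$, the event $L\ge j$ implies $L-X_i\ge j$ for some $i$. Some $i$ therefore satisfies
$\Pm(L-X_i\ge j)\ge\ell_j/k$, and association gives
\[
 \ell_{j+1}\ge\Pm(L-X_i\ge j,\ X_i=1)\ge p\,\ell_j/k.
\]
Thus $e_j\ge p/k$. A relative error $\varepsilon$ in the CVaRs consequently yields relative errors
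at most $\varepsilon k^2/p$ in the numerator and the denominator of \eqref{eq.excess}. Multiplying
these ratios over $j<v$, we would turn an FPRAS for $c$ into an FPRAS for $\ell$.
\end{proof}

\begin{remark}[The constant in Theorem~\ref{thm.gap}]\label{rem.sharp}
Let $\sigma<1$ and $\lambda<\infty$. Take one factor and $k$ identical obligors with loading
$a=\sqrt{\lambda/k}$. Under $\nu$, the variable $aZ$ has pdf proportional to $\e^{k\Psi}$. In this
case the function $\Xi$ in the proof of Lemma~\ref{lem.phases} is strictly decreasing, and it is
positive at $u=\lambda\tau/(2+2\lambda)$. We can thus choose $\theta$ so that this $u$ is the only
stationary point of $\Psi$. There, $\psi'=u/\lambda$ and $\lambda\psi''=u(\tau-u-\psi')=\sigma$.
Laplace's method gives $\Var_\nu(Z)\to1/(1-\sigma)$ as $k\to\infty$.
\end{remark}

\section{Discussion}\label{sec.discussion}
We have located the boundary between tractable and intractable tail estimation in the Normal
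copula model with nonnegative correlations. On one side, an exponential tilt of the loss comes
within a polynomial factor of the rare event, and the tilted factors can be sampled efficiently.
On the other side, no choice of importance sampling density, performance function or Markov kernel
gives an FPRAS, unless $\mathrm{NP}=\mathrm{RP}$. The negative result is a worst-case statement
with a growing number of factors, so it is consistent with good performance on particular
portfolios such as the one in \citep{VSK}.

Several questions remain. We have not optimized the degree of the polynomial in
Lemma~\ref{lem.chernoff}, and we have not tested the algorithm numerically. Our threshold is
expressed through the median default probability, which for positive thresholds and strong
loadings is smaller than the unconditional one. We do not know whether unconditional default
probabilities of at least $\Phi(-2)$ already suffice. It would also be useful to find the
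corresponding thresholds for other link functions and factor distributions.

\appendix
\section*{Appendix}
\section{Technical arguments}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm.gap}]
Obligors with $\eta_i=1$ do not affect $\nu$, and deleting them keeps the portfolio in
$\scC(\tau,\lambda)$. If none remain, $\nu$ is standard normal and the claim is the Gaussian
Poincar\'e inequality. So assume that every $\eta_i<1$. Let $R=AA^\top$, which has nonnegative
entries, and define the functions of $\bz$
\[
 u_i=\ba_i^\top\bz,\qquad D_i=\psi_i'(u_i)>0,\qquad y_i=\sum_jR_{ij}D_j .
\]
Differentiating \eqref{eq.nu}, and writing $\psi_i''$ for $\psi_i''(u_i)$, we find
\begin{equation}\label{eq.identities}
 \psi_i''=D_i(\tau_i-u_i-D_i),\qquad \ba_i^\top\nabla D_i=R_{ii}\psi_i'',\qquad
 \ba_i^\top\nabla\ln\nu=y_i-u_i .
\end{equation}

Consider the operator $\mathcal Lf=\Delta f+(\nabla\ln\nu)^\top\nabla f$. It is essentially
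self-adjoint on $C_c^\infty(\R^d)\subset L^2(\nu)$, and the kernel of its closure consists of the
constants. By the spectral theorem, the Poincar\'e inequality therefore follows from
\begin{equation}\label{eq.gamma2}
 \Em_\nu(\mathcal Lf)^2\ge(1-\sigma)\,\Em_\nu\|\nabla f\|^2\quad
 \text{for all } f\in C_c^\infty(\R^d);
\end{equation}
see \citep[Sections 3.2 and 4.8]{BGL}. Fix such an $f$ and put $w_i=\ba_i^\top\nabla f$. With
$\|\cdot\|_{\mathrm F}$ denoting the Frobenius norm, Bochner's formula reads
\begin{equation}\label{eq.bochner}
 \Em_\nu(\mathcal Lf)^2=
 \Em_\nu\Big[\|\nabla^2f\|_{\mathrm F}^2+\|\nabla f\|^2-\sum_i\psi_i''w_i^2\Big].
\end{equation}
We use the first term on the right to compensate for the last, in three steps.

\smallskip
\emph{Step 1: completing a square.} Define
\[
 \mu_i=\frac1{1+R_{ii}},\qquad T=\sum_i\mu_iD_iw_i\,\ba_i\ba_i^\top .
\]
Since $\|\nabla^2f+T\|_{\mathrm F}^2\ge0$, we have
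\begin{equation}\label{eq.square}
 \|\nabla^2f\|_{\mathrm F}^2\ge-2\langle\nabla^2f,T\rangle-\|T\|_{\mathrm F}^2 .
\end{equation}
Now $\ba_i^\top(\nabla^2f)\ba_i=\ba_i^\top\nabla w_i$, so
$2\langle\nabla^2f,T\rangle=\sum_i\mu_iD_i\,\ba_i^\top\nabla(w_i^2)$. Integration by parts and
\eqref{eq.identities} give
\begin{equation}\label{eq.cross}
 -2\,\Em_\nu\langle\nabla^2f,T\rangle=
 \Em_\nu\sum_i\mu_iw_i^2\big[R_{ii}\psi_i''+D_i(y_i-u_i)\big].
\end{equation}
Put $g_i=\mu_i\sqrt{R_{ii}}\,|w_i|$. Using $0\le R_{ij}\le\sqrt{R_{ii}R_{jj}}$ and then
$g_ig_j\le(g_i^2+g_j^2)/2$, we obtain
\begin{equation}\label{eq.T}
 \|T\|_{\mathrm F}^2=\sum_{i,j}R_{ij}^2\,\mu_i\mu_jD_iD_jw_iw_j
 \le\sum_{i,j}R_{ij}D_iD_jg_ig_j\le\sum_i\mu_i^2R_{ii}D_iy_iw_i^2 .
\end{equation}

\smallskip
\emph{Step 2: cancellation of $u_i$.} Insert \eqref{eq.square}--\eqref{eq.T} into
\eqref{eq.bochner}. Because $1-\mu_iR_{ii}=\mu_i$, the coefficient of $w_i^2$ becomes
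\[
 -\mu_i(\psi_i''+u_iD_i)+\mu_i^2D_iy_i=D_i\big(\mu_i^2y_i+\mu_iD_i-\mu_i\tau_i\big),
\]
where the equality uses the first identity in \eqref{eq.identities}. As $\mu_i\le1$ and
$\tau_i\le\tau$, the last bracket is at least
\[
 \mu_i^2(y_i+D_i)-\mu_i\tau\ge-\frac{\tau^2}{4(y_i+D_i)} .
\]
We have thus shown that
\begin{equation}\label{eq.reduced}
 \Em_\nu(\mathcal Lf)^2\ge
 \Em_\nu\Big[\|\nabla f\|^2-\frac{\tau^2}{4}\sum_i\frac{D_i}{y_i+D_i}\,w_i^2\Big].
\end{equation}

\smallskip
\emph{Step 3: a Schur test.} The positive definite matrix $\Sigma=I+R$ has nonnegative entries,
and $\sum_j\Sigma_{ij}D_j=y_i+D_i$. Hence, for every $\bx\in\R^k$,
\[
 \bx^\top\Sigma\bx\le\frac12\sum_{i,j}\Sigma_{ij}
 \Big(\frac{D_j}{D_i}x_i^2+\frac{D_i}{D_j}x_j^2\Big)=\sum_i\frac{y_i+D_i}{D_i}\,x_i^2 .
\]
Inversion reverses the order of positive definite matrices, so
\[
 \sum_i\frac{D_i}{y_i+D_i}\,w_i^2\le(\nabla f)^\top A^\top(I+AA^\top)^{-1}A\,\nabla f
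 \le\frac{\|A\|^2}{1+\|A\|^2}\,\|\nabla f\|^2 .
\]
Together with \eqref{eq.reduced}, this proves \eqref{eq.gamma2}.
\end{proof}

In the next two proofs we use the standard bound
\begin{equation}\label{eq.mills}
 \phi(s)/\Phi(s)\le1+\max\{-s,0\},\qquad s\in\R .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem.sampler}]
It suffices to sample $\bZ$ from $\nu$. First, replace each $\eta_i$ by $\max\{\eta_i,\emin\}$,
where $\emin=\zeta\e^{-H}/(4k)$. This raises $\prod_i\e^{\psi_i}$ by at most $k\emin$ at every
point. The standard normal mean of this product is $M(\theta)\ge\e^{-H}$, so $\nu$ changes by at
most $\zeta/4$ in total variation. Theorem~\ref{thm.gap} applies to the new $\nu$, which we write
as $\e^{-U}$.

Next, we bound $\nabla^2U$. The function $\e^{\psi_i(u)+u^2/2}$ is the Laplace transform of a
positive measure, so $\psi_i''\ge-1$. With $s=u-\tau_i$, \eqref{eq.identities} gives
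$\psi_i''\le|s|\psi_i'$, and $\psi_i'\le\min\{1+|s|,\ \phi(s)/\emin\}$ by \eqref{eq.mills}. Use
the first bound when $s^2\le4\ln(1/\emin)$ and the second otherwise. This gives
$\psi_i''\le1+8\ln(1/\emin)$, and hence
\[
 \|\nabla^2U\|\le\beta\stackrel{\mathrm{def}}{=}1+k\Lambda^2\big(1+8\ln(1/\emin)\big).
\]

We run the proximal sampler of \citep{LST} with step size $h=1/(2\beta d)$. From $\bz$, it draws
$\by\sim\mathsf N(\bz,hI)$, and then draws the next state from the pdf proportional to
$\e^{-U_\by}$, where $U_\by(\bz)=U(\bz)+\|\bz-\by\|^2/(2h)$. It is proved in \citep{CCSW} that, if
$\nu$ has Poincar\'e constant at most $C$, each step divides the chi-squared divergence from $\nu$
by at least $(1+h/C)^2$. Start from the uniform distribution on $[-1/2,1/2]^d$. On this cube,
\[
 \nu\ge(2\pi)^{-d/2}\,\e^{-d/8}\,\Phi\big(-\Lambda(\sqrt d+1)\big)^k,
\]
so the logarithm of the initial density with respect to $\nu$ is bounded above by a polynomial.
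Polynomially many steps therefore reach total variation distance $\zeta/4$.

It remains to draw from $\e^{-U_\by}$. The Hessian of $U_\by$ has eigenvalues in
$[h^{-1}-\beta,\ h^{-1}+\beta]$. Gradient descent from $\by$ thus finds a point $\widehat\bz$ with
$\|\nabla U_\by(\widehat\bz)\|\le1$ in $\mathcal O(\ln(2+\|\nabla U(\by)\|))$ iterations. Let
$h'=(h^{-1}-\beta)^{-1}\le1/(\beta d)$. The quadratic lower bound on $U_\by$ at $\widehat\bz$ gives
an exact rejection sampler with proposal
$\mathsf N(\widehat\bz-h'\nabla U_\by(\widehat\bz),\ h'I)$. It accepts $\bz$ with probability at
least $\exp(-\beta\|\bz-\widehat\bz\|^2)$. By Jensen's inequality, its acceptance rate is at least
$\exp(-\beta(dh'+h'^2))\ge\e^{-2}$.

The supremum of the density of the chain with respect to $\nu$ does not increase, and $\nu$ is at
most $\e^H$ times the standard normal pdf. Hence, except with probability $\zeta/2$, all norms
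$\|\by\|$ and all numbers of rejections are polynomially bounded. We stop the run if these bounds
are exceeded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.chernoff}]
Define
\[
 \alpha(\theta)=\frac{\ell\,\e^{-\theta b}}{M(\theta)}
 =\Em_\theta\left[\e^{-\theta(b-B)}\Ind\{B\le b\}\right],
\]
so that $\alpha_t=\alpha(\gamma_t)$. If $\ell\ge1/2$, then $\alpha_0\ge1/2$ and we are done.
Otherwise, $\Pm_0(B>b)>1/2$, while $\Pm_{H+1}(B>b)\le\e^{-(H+1)}\e^H<1/2$. By continuity, we can
fix $\theta\in(0,H+1)$ with $\Pm_\theta(B>b)=1/2$. Then $1/2\le\e^{H-\theta b}$, so
$\theta b\le2H$. The first level $\gamma_t\ge\theta$ consequently satisfies
$(\gamma_t-\theta)b\le2$, and $\alpha_t\ge\e^{-2}\alpha(\theta)$. It suffices to bound
$\alpha(\theta)$ from below.

Call obligor $i$ \emph{pivotal} if, with the other defaults held fixed, $B\le b$ holds for $X_i=1$
but not for $X_i=0$. With $q_i$ as in \eqref{eq.q}, let
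\[
 J_i=q_i(1-q_i)\,\Pm_\theta(i\text{ is pivotal}\mid\bZ).
\]
We bound $\Em_\theta[J_i]$ in two ways.
\begin{enumerate}
\item If $i$ is pivotal and $X_i=1$, then $0\le b-B<l_i$. Hence
\[
 \Em_\theta[J_i]\le\Pm_\theta(X_i=1,\ i\text{ is pivotal})\le\e^{\theta l_i}\alpha(\theta).
\]
\item The variable $V_i=\exp(-\theta\sum_{j\ne i}l_j(1-X_j))$ is increasing in $\bY$. By
association, $M(\theta)\ge\Em[X_iV_i]\ge p\,\Em[V_i]$. Hence
\[
 \Em_\theta[J_i]\le\Pm_\theta(X_i=0)\le\e^{-\theta l_i}\,\Em[V_i]/M(\theta)\le\e^{-\theta l_i}/p.
\]
\end{enumerate}
Taking the geometric mean eliminates the exposure:
\begin{equation}\label{eq.pivotal}
 \Em_\theta[J_i]\le\sqrt{\alpha(\theta)/p}.
\end{equation}

Let $G(\bZ)=\Pm_\theta(B\le b\mid\bZ)$. The Efron--Stein inequality, applied conditionally on
$\bZ$, gives $\Var_\theta(\Ind\{B\le b\}\mid\bZ)\le\sum_iJ_i$. The derivative of $G$ with respect
to $q_i$ is the conditional probability that $i$ is pivotal. By the chain rule and
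\eqref{eq.mills},
\[
 \nabla G=\sum_ih_iJ_i\,\ba_i,\qquad h_i=\frac{\phi(s_i)}{\Phi(s_i)\Phi(-s_i)}\le2+|s_i| .
\]
Since $\Pm_\theta(|\ba_i^\top\bZ|>\Lambda x)\le2\e^{H-x^2/2}$, we have
$\Em_\theta[h_i^4]=\mathcal O(\Lambda^4H^2)$. Theorem~\ref{thm.gap}, the Cauchy--Schwarz
inequality and $J_i\le1$ now yield
\begin{align*}
 \frac14=\Var_\theta(\Ind\{B\le b\})
 &\le\sum_i\Em_\theta[J_i]+\frac{k\Lambda^2}{1-\sigma}\sum_i\Em_\theta[h_i^2J_i^2]\\
 &\le\mathcal O\Big(\frac{k^2\Lambda^4H}{1-\sigma}\Big)\max_i\sqrt{\Em_\theta[J_i]},
\end{align*}
with an absolute implied constant. Combining this with \eqref{eq.pivotal} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.shift}]
Let $P$ and $P'$ be the probabilities of the event before and after the change. Monotonicity gives
$P\le P'$, and \eqref{eq.assoc} gives $P\ge\e^{-H}$. Lowering the thresholds is the same as adding
$\zeta$ to every $\xi_i$, which has likelihood ratio $\exp(\zeta\sum_i\xi_i-k\zeta^2/2)$. By
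H\"older's inequality, for any $r>1$,
\[
 P'/P\le P^{-1/r}\,\e^{(r-1)k\zeta^2/2}\le\exp\big(H/r+(r-1)k\zeta^2/2\big).
\]
Take $r=1+\sqrt{2H/k}/\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.phases}]
We have $\Psi'(u)>0$ for $u\le0$. For $u>0$, the derivative $\Psi'(u)$ is a smooth positive
multiple of $\Xi(u)-y$, where
\[
 \Xi(u)=\frac{\lambda\phi(u-\tau)}{u}-\Phi(u-\tau),\qquad y=\frac1{\e^\theta-1}.
\]
The function $\Xi$ tends to $\infty$ at $0$ and to $-1$ at $\infty$. It is positive for
$u\le\lambda\tau/(1+\lambda)$, because $\phi(u-\tau)>(\tau-u)\Phi(u-\tau)$. Its derivative is
\[
 \Xi'(u)=-\frac{\phi(u-\tau)}{u^2}\big[(1+\lambda)u^2-\lambda\tau u+\lambda\big].
\]
The quadratic has discriminant $4\lambda(1+\lambda)(\sigma-1)>0$, and its roots satisfy
$0<u_-<u_+<\lambda\tau/(1+\lambda)$. Thus $\Xi$ decreases, increases and decreases again, with
$0<\Xi(u_-)<\Xi(u_+)$.

For $y$ strictly between $\Xi(u_-)$ and $\Xi(u_+)$, the function $\Psi$ has exactly three
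stationary points. The outer two, $u_0<u_1$, are local maxima with $\Psi''<0$. They depend
continuously on $y$ up to the endpoints of this interval. At $y=\Xi(u_-)$, $\Psi$ is strictly
increasing on $[u_0,u_1]$, and at $y=\Xi(u_+)$ it is strictly decreasing there. Hence
$\Psi(u_0)=\Psi(u_1)$ for some $y$ strictly in between.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.negative}]
We may assume that $\lambda$ is finite. Choose $\tau$ so large that $\scC(\tau,\lambda/2)$ has
index greater than $1$. Take a portfolio of Section~\ref{sec.hard} from this class, with $k$
obligors, common threshold $\tau'$, loss level $v$ and tail probability $\ell$.

Add a factor $Z_0$ and $k^5$ new obligors. These have exposure $k+1$, threshold $0$, and a
rational loading $a_0>0$ on $Z_0$ alone, where $\lambda/8\le a_0^2k^5\le\lambda/4$. Let $\mathcal D$ be
the event that they all default. Given $\mathcal D$, the pdf of $Z_0$ is proportional to
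$\phi(z)\Phi(a_0z)^{k^5}$. The second derivative of its negative logarithm lies in
$[1,1+\lambda/4]$. Its mode is $u/a_0$, where $u=a_0^2k^5\phi(u)/\Phi(u)$, so the mode is of order
$k^{5/2}$. Let $z^*$ be an integer within $1$ of the mode.

Give each original obligor the threshold $0$ and the additional loading $-\tau'/z^*$ on $Z_0$. All
default probabilities are now $1/2$. For large $k$, the new loading matrix has squared norm at
most $\lambda/2+\lambda/4+k(\tau'/z^*)^2\le\lambda$. The new loss is at least $k^5(k+1)+v$ exactly
when $\mathcal D$ occurs and at least $v$ original obligors default.

Given $Z_0$, the original obligors behave as in the original portfolio with threshold
$\tau'Z_0/z^*$. Given $\mathcal D$, we have $|Z_0-z^*|\le k$ except with probability
$\mathcal O(\e^{-k^2/4})$, which is $o(\ell)$ by \eqref{eq.assoc}. In this range the threshold is
within $\mathcal O(k^{-3/2})$ of $\tau'$. By Lemma~\ref{lem.shift}, the new tail probability is
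therefore $(1+o(1))\,\Pm(\mathcal D)\,\ell$. The one-dimensional integral $\Pm(\mathcal D)$ can be
approximated within a constant factor in polynomial time. An FPRAS for the new portfolio would
thus approximate $\ell$ within a constant factor, which is NP-hard by Theorem~\ref{thm.main}.
\end{proof}

\end{document}
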